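# Order-Optimal Linear Exploration with a Fixed Budget of Argmax Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure exploration in linear bandits rests on a design problem: allocate measurements among $K$ vectors in $\mathbb R^d$ so as to minimize the largest variance over a target set. An exponentially large target set is often accessible only through an argmax oracle. Recent algorithms reach the optimal design with such an oracle, through a game between a posterior sampler and an online learner, but they place no limit on the number of calls. We determine what $N$ calls can achieve. Up to universal constants, the best approximation ratio is
$$\min\left\{\frac d{\log N},\ \sqrt{\frac{d\log(eK/\log N)}{\log N}}\right\}$$
when $N\ge Kd^3$, and it is $d/\log N$ when $N\le K/d^3$. For polynomial $K$ and a sufficiently large polynomial $N$, the answer is $\Theta(\sqrt d)$, whereas earlier techniques give $O(d/\log d)$. The improvement comes from replacing Gaussian posterior draws with sparse perturbations. We also characterize the best ratio for each individual measurement set, and show that the same ratios govern fixed-budget error exponents.

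## 1 Introduction

Recommendation engines, routing systems and assignment platforms choose among far more options than they can list. They rely on a solver that returns the best option for a given parameter vector. When the parameter is unknown, the system must also decide which measurements to take. Ideally it would make this decision by calling the same solver a moderate number of times.

Linear bandits give a precise version of this question. Measuring a vector $x$ from a training set $\mathcal X$ returns $\langle x,\theta\rangle$ plus noise. The learner seeks the maximizer $z^*$ of $\langle z,\theta\rangle$ over a testing set $\mathcal Z$.

### 1.1 Optimal Design for Pure Exploration

A good allocation of measurements makes every relevant contrast easy to estimate. Formally, it minimizes the largest variance over a target set $\mathcal Y$ [Soare et al., 2014; Fiez et al., 2019]. Taking $\mathcal Y=\mathcal Z-\mathcal Z$ controls the probability of returning an $\varepsilon$-suboptimal arm. Taking the contrasts $z^*-z$, each divided by its gap, gives the instance-dependent exponent $\Gamma$.

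### 1.2 Exploration through an Argmax Oracle

Li et al. [2024] asked whether optimal exploration is possible with only the primitives of Thompson sampling. Their algorithm PEPS attains $\Gamma$ through a game. One player draws a parameter from an inflated posterior, conditioned on changing the best arm. The other learns which measurements refute that draw. Bian and Tan [2025] developed this game further, with AdaHedge as the second player, and obtained the optimal posterior exponent under an unknown feasibility constraint.

Both analyses take the conditional draw as given. Rejection sampling implements it by solving one problem per attempt, and the attempts are not counted. This leaves open the quantitative question: *how close to optimal can exploration be when the argmax calls are counted?*

### 1.3 Related Work

Earlier results differ in how the arms are accessed and in the structure they assume.

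**Game-Based Sampling Rules.** Degenne et al. [2020] solve the design game with exact best responses, which requires enumerating the arms. Posterior challengers avoid these projections [Li et al., 2024; Bian and Tan, 2025]. They have also been used for Pareto sets [Kone et al., 2024] and tabular MDPs [Kone and Jamieson, 2026].

**Combinatorial Arm Sets.** Katz-Samuels et al. [2020] use an argmax oracle to optimize a Gaussian-width objective, which can exceed the optimal variance by a factor of order $d$. For binary arms with semi-bandit feedback, the design matrix is diagonal and Tzeng et al. [2023] attain the optimal rate in polynomial time. For full-bandit feedback, Kuroki et al. [2020] identify variance maximization as the bottleneck and call for lower bounds on efficient algorithms.

**Radii of Convex Bodies.** Evaluating a given design means computing the squared radius of a convex body. Brieden et al. [2001] showed that polynomially many calls approximate the radius within $\Theta(\sqrt{d/\log d})$ and no better. Using their routine as a best response gives a design ratio of $O(d/\log d)$, the best general bound we know of. Our block list and the device of hiding a point behind a ball come from this literature.

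**Classical Tools.** We use the theorems of Elfving [1952] and Kiefer and Wolfowitz [1960], Hedge [Freund and Schapire, 1997], and Maurey's empirical method [Pisier, 1981].

### 1.4 Main Contributions

1. We give a deterministic algorithm with ratio $O(\sqrt d)$ that uses $O(Kd\log K)$ calls, and improves further with more calls (Theorem 4.3). Finding a design is therefore about quadratically easier than evaluating one.
2. We prove matching lower bounds for randomized algorithms in all three parameters $d,K,N$, apart from a polynomial window around $N=K$ (Corollary 4.5).
3. For every training set, we characterize the best ratio by one hardness term, up to constants and a $\mathrm{poly}(d,\log K)$ factor in the number of calls (Theorems 4.1 and 4.4).
4. We transfer the bounds to frequentist and posterior error exponents of adaptive policies (Theorems 4.6 and 4.7). We also show that Gaussian challengers cannot beat $d/\log N$ (Proposition 6.1).

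## 2 Problem Setup

The learner knows a finite *training set* $\mathcal X$ that spans $\mathbb R^d$, with $d\ge2$ and $|\mathcal X|\le K$. A *design* is a probability vector $w$ on $\mathcal X$, and $A(w):=\sum_xw_xxx^\top$. For a finite *target set* $\mathcal Y\subset\mathbb R^d$ containing a nonzero vector, define
$$\rho(w;\mathcal Y):=\max_{z\in\mathcal Y}\|z\|^2_{A(w)^{-1}},\qquad \rho^*(\mathcal Y):=\min_w\rho(w;\mathcal Y).$$

**Assumption 2.1.** The learner accesses $\mathcal Y$ only by submitting a vector $y$ and receiving a maximizer of $\langle y,z\rangle$ over $\mathcal Y$. Ties are broken by a fixed, unknown ordering.

An algorithm makes at most $N$ calls and outputs a design $\hat w$. The best achievable ratios are
$$R(\mathcal X,N):=\inf_{\text{algorithms}}\ \sup_{\mathcal Y}\frac{\mathbb E\,\rho(\hat w;\mathcal Y)}{\rho^*(\mathcal Y)},\qquad R(d,K,N):=\sup_{\mathcal X}R(\mathcal X,N).$$
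Algorithms may be randomized, and the lower bounds allow them unlimited computation.

**Assumption 2.2** (used only where stated). We have $d\le K\le e^d$ and $d^6\le N\le e^d$.

**Notations.** We write $n:=\log N$, $|\cdot|$ for the Euclidean norm, and $\|y\|_A^2:=y^\top Ay$. For singular $A$, $\|z\|_{A^{-1}}$ means $\sup\{\langle y,z\rangle:\|y\|_A\le1\}$. Let
$$h(y):=\max_{z\in\mathcal Y}|\langle y,z\rangle|,\qquad \mathcal E:=\mathrm{conv}(\pm\mathcal X),\qquad w^+:=\tfrac12(w+w^G),$$
where $w^G$ is the G-optimal design. Two calls evaluate $h(y)$. By Lemma E.1, for every design $w$,
$$A(w^+)\succeq\tfrac12A(w),\qquad \max_{\xi\in\mathcal E}\|\xi\|^2_{A(w^+)^{-1}}\le2d,\qquad \mathcal Y\subseteq\sqrt{\rho^*(\mathcal Y)}\,\mathcal E.\tag{1}$$
The letters $c,C,C_0,C_1,\dots$ denote positive universal constants.

## 3 Linear Design with Sparse Challengers (LDSC)

By duality of norms,
$$\frac1{\rho^*(\mathcal Y)}=\max_w\ \inf_{y:\,h(y)\ge1}\|y\|^2_{A(w)}.$$
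This has the form of the game that defines $\Gamma$ in Bian and Tan [2025], with $y$ the displacement from the true parameter to an alternative one. LDSC plays this game, but restricts the min-learner to a list of directions $L(w)$.

**Algorithm 1 (LDSC).** Input: $\mathcal X$, the oracle, and a list rule $L$.

1. Let $\lambda_1$ be uniform on $\mathcal X$, and let $B:=\lceil d\log K\rceil$.
2. For $t=1,\dots,B$:
   - Set $w_t:=\lambda_t^+$, and rescale each $y\in L(w_t)$ so that $\|y\|_{A(w_t)}=1$.
   - Evaluate $h$ on the list. Let $y_t$ be a maximizer, and let $r_t:=h(y_t)$.
   - Set $\lambda_{t+1}(x)\propto\lambda_t(x)\exp(\langle x,y_t\rangle^2/(2d))$.
3. Output the design $\hat w=w_t$ with the smallest $r_t$.

**Min-learner.** A centered Gaussian posterior draw is proportional to $A(w)^{-1}\sum_xg_x\sqrt{w_x}\,x$, where the $g_x$ are independent standard normals. The *sparse list* uses only $j$ signed terms:
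$$L^{\rm sp}_j(w):=\{A(w)^{-1}(s_1+\dots+s_j):s_i\in\pm\mathcal X\}\setminus\{0\}.$$
When $K$ is too large for this to help, we use the *block list* $L_b^{\rm bl}(w):=A(w)^{-1/2}U$. To form $U$, split the coordinates into $\lceil d/b\rceil$ blocks of size at most $b$, and take the net of Lemma E.2 in each block.

**Max-learner.** Hedge shifts weight toward the measurements that best detect the current challenger. Mixing with $w^G$ keeps its gains in $[0,2d]$.

**Recommendation.** The output is the design whose strongest listed challenger was weakest. No knowledge of $\rho^*$ is needed. Once $w^G$ is computed, the sparse version takes $\mathrm{poly}(d,K)$ arithmetic operations per call. Using a factor-two approximation of $w^G$ changes only constants.

**Novelty of the algorithm.** The game, the squared gains and the G-optimal mixing follow Li et al. [2024] and Bian and Tan [2025]. The sparse list and its analysis are new. An approximate best response would have to find a long target in an arbitrary direction, which leads to the $d/\log N$ barrier. But by (1), every target is an average of signed training vectors scaled by $\sqrt{\rho^*}$. Short sums of training vectors are enough to detect such a target when its variance is far above $\rho^*$.

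## 4 Theoretical Guarantees

### 4.1 Lower Bound

Let $A(w_0)\succ0$. A query $y$ *exposes* a point $\xi$ if $|\langle y,\xi\rangle|>\|y\|_{A(w_0)}$. A finitely supported law $\mu$ on $\mathcal E$ is *$M$-hidden behind $w_0$* if every $y$ exposes $\xi\sim\mu$ with probability at most $1/M$. The hardness term is
$$H(\mathcal X,M):=\sup_{w_0}\ \sup_{\mu\ M\text{-hidden behind }w_0}\ \inf_w\ \mathbb E_{\xi\sim\mu}\|\xi\|^2_{A(w)^{-1}}.$$
It measures how expensive a target can be if it is cheap to estimate once known, but unlikely to be found.

**Theorem 4.1.** For every $\mathcal X$ and $N\ge1$, $\ R(\mathcal X,N)\ge H(\mathcal X,2dN)/11$.

To evaluate the worst case, define
$$\Phi:=\begin{cases}d/n,&N\le K/d^3,\\ \min\left\{d/n,\ \sqrt{(d/n)\log(eK/n)}\right\},&N>K/d^3.\end{cases}$$

**Theorem 4.2.** Under Assumption 2.2, there are a training set with at most $K$ elements and a $2dN$-hidden law $\mu$ such that
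$$\mu\big(\|\xi\|^2_{A(w)^{-1}}\ge c\,\Phi\big)\ge\tfrac1{24}\quad\text{for every design }w.$$
In particular, $H(\mathcal X,2dN)\ge c\,\Phi/24$.

### 4.2 Upper Bound

**Theorem 4.3.** For every $\mathcal X$ and $\mathcal Y$:

(a) With $L_j^{\rm sp}$, LDSC makes at most $2B\binom{2K+j-1}{j}$ calls, and $\rho(\hat w;\mathcal Y)\le(6+4\sqrt{d/j})\,\rho^*(\mathcal Y)$.

(b) With $L_b^{\rm bl}$, it makes at most $2Bd\,5^b$ calls, and $\rho(\hat w;\mathcal Y)\le24\lceil d/b\rceil\,\rho^*(\mathcal Y)$.

A list tailored to $\mathcal X$ matches Theorem 4.1. The next result bounds calls only, not running time.

**Theorem 4.4.** For every $\mathcal X$ and $M\ge1$, a deterministic algorithm with $O(Md^2\log d\log K)$ calls has ratio at most $192H(\mathcal X,M)+24$.

**Corollary 4.5.** Under Assumption 2.2, $c\,\Phi\le R(d,K,N)\le Cd/n$. If $N\le K/d^3$ or $N\ge Kd^3$, then
$$R(d,K,N)=\Theta(\Phi).$$

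Suppose, for example, that $K$ is a large fixed power of $d$. As $N$ passes $K$, the best ratio falls from order $d/\log d$ to order $\sqrt d$. No larger polynomial number of calls improves that order.

### 4.3 Fixed-Budget Identification

Now the oracle serves a finite testing set $\mathcal Z$ with at least two arms. A policy takes $T$ measurements with standard Gaussian noise, interleaves them freely with its calls, and outputs $\hat z$. It makes an *$\varepsilon$-error* if $\langle z^*-\hat z,\theta\rangle\ge\varepsilon$.

**Theorem 4.6.** Write $\rho^*=\rho^*(\mathcal Z-\mathcal Z)$.

(a) Let $R$ be a ratio from Theorem 4.3 or 4.4, and let $T\ge2K$. With one additional call, a policy has $\varepsilon$-error probability at most $2^{d/2}\exp(-T\varepsilon^2/(8R\rho^*))$ for all $\mathcal Z$ and $\theta$.

(b) Suppose $H:=H(\mathcal X,2dN)\ge6$. For every $T$, $\varepsilon$ and policy with at most $N$ calls, some $(\mathcal Z,\theta)$ gives $\varepsilon$-error probability at least $\frac1{16}\exp(-160T\varepsilon^2/(H\rho^*))$.

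A learner that knows $\mathcal Z$ achieves (a) with $R=1$. Oracle access therefore divides the exponent by the hardness term, even for policies that adapt to the rewards.

Finally, consider the criterion of Li et al. [2024]. Let $V_T:=I+\sum_tx_tx_t^\top$, and let $\hat\theta_T$ be the ridge estimate. Let $P_T$ be the probability under $\mathcal N(\hat\theta_T,V_T^{-1})$ that the unique best arm $z^*$ is not optimal. The optimal exponent of $P_T$ is
$$\Gamma=\frac1{2\rho^*(\mathcal Y(\theta))},\qquad \mathcal Y(\theta):=\Big\{\frac{z^*-z}{\langle z^*-z,\theta\rangle}:z\in\mathcal Z\setminus\{z^*\}\Big\}.$$

**Theorem 4.7.** Consider instances with $2^{-d}\le\Gamma\le2^d$.

(a) If Theorem 4.3 gives ratio $R$ with $N$ calls, then a policy with $O(N\log d)$ calls satisfies $-\frac1T\log P_T\ge\Gamma/(5R)$ with probability tending to one as $T\to\infty$.

(b) Under Assumption 2.2, there is a training set of at most $K+1$ vectors in $\mathbb R^{d+1}$ with the following property. For all large $T$ and every policy with at most $N$ calls, some instance has $-\frac1T\log P_T\le C\,\Gamma/\Phi$ with probability at least $1/100$.

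## 5 Proof of Theorem 4.3 and Corollary 4.5

Write $\rho^*=\rho^*(\mathcal Y)$ and $\hat A=A(\hat w)$.

**Lemma 5.1.** For any list rule, $h(y)^2\le6\rho^*\|y\|^2_{\hat A}$ for all $y\in L(\hat w)$.

*Proof.* Let $g_t(x):=\langle x,y_t\rangle^2$. By (1), $g_t(x)\le2d$ and $\sum_x\lambda_t(x)g_t(x)\le2$. Put $W_t:=\sum_x\exp(\sum_{s\le t}g_s(x)/(2d))$, so that $W_0\le K$. Since $e^u\le1+2u$ on $[0,1]$, we have $W_t\le e^{2/d}W_{t-1}$. Hence every $x$ satisfies
$$\sum_{t\le B}g_t(x)\le2d\log K+4B\le6B.$$
Averaging over an optimal design $w^*$ gives $\sum_t\|y_t\|^2_{A(w^*)}\le6B$. By Cauchy–Schwarz, $r_t^2\le\rho^*\|y_t\|^2_{A(w^*)}$. Thus $\min_tr_t^2\le6\rho^*$. ∎

The output is therefore nearly optimal against its own list. The next lemma extends this guarantee to all targets.

**Lemma 5.2.** With the list $L_j^{\rm sp}$, every $z\in\mathcal Y$ satisfies $\|z\|^2_{\hat A^{-1}}\le(6+4\sqrt{d/j})\rho^*$.

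*Proof.* By (1), $z=\sqrt{\rho^*}\,\mathbb Es$ for some random $s\in\pm\mathcal X$. Take independent copies $s_1,\dots,s_j$, and set $\bar z:=\sqrt{\rho^*}(s_1+\dots+s_j)/j$. With $v:=\|z\|^2_{\hat A^{-1}}$, independence and (1) give
$$\mathbb E\bar z=z,\qquad \mathbb E\|\bar z\|^2_{\hat A^{-1}}\le v+2d\rho^*/j.$$
Every value of $\hat A^{-1}\bar z$ is a multiple of a listed direction. Lemma 5.1 and Jensen's inequality now give
$$v=\mathbb E\langle z,\hat A^{-1}\bar z\rangle\le\sqrt{6\rho^*}\ \mathbb E\|\bar z\|_{\hat A^{-1}}\le\sqrt{6\rho^*(v+2d\rho^*/j)}.$$
So $u:=v/\rho^*$ satisfies $u^2\le6u+12d/j$, which implies $u\le6+\sqrt{12d/j}$. ∎

The unbiasedness of $\bar z$ is what places $d/j$ under the square root. Counting multisets of size $j$ from $\pm\mathcal X$ completes part (a).

For part (b), some block carries at least a $1/\lceil d/b\rceil$ fraction of $|\hat A^{-1/2}z|^2=v$. Some net point $u$ of that block then has $\langle u,\hat A^{-1/2}z\rangle^2\ge v/(4\lceil d/b\rceil)$. Lemma 5.1 bounds the left side by $6\rho^*$. ∎

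*Proof of Corollary 4.5.* The lower bound follows from Theorems 4.1 and 4.2. Assumption 2.2 implies $d\ge17$ and $B\le d^2$.

With $b=\lfloor n/5\rfloor$, the block list uses at most $2d^3N^{1/3}\le N$ calls and has ratio $O(d/n)$.

Now let $N\ge Kd^3$. Set $\ell:=\log(eK/n)\ge1$ and $j:=\max\{1,\lfloor n/(16\ell)\rfloor\}$. If $j=1$, the sparse list uses at most $4Kd^2\le N$ calls. Otherwise its size is at most $(3eK/j)^j$, and
$$j\log(3eK/j)\le\frac n{16\ell}\big(\ell+\log(48\ell)\big)\le\frac n2.$$
The number of calls is then at most $2d^2\sqrt N\le N$. In both cases $j\ge n/(32\ell)$, so the ratio is $O(\sqrt{d\ell/n})$. ∎

## 6 Case Study: Gaussian Challengers

The change of min-learner is needed even for the simplest training set, on which LDSC has ratio $O(\sqrt d)$.

**Proposition 6.1.** Let $\mathcal X=\{e_1,\dots,e_d\}$ and $d^6\le N\le e^{d/64}$. Suppose an algorithm makes at most $N$ draws from laws $\mathcal N(0,A(w^+)^{-1})$, choosing each $w$ adaptively, and queries only multiples of these draws. Then its ratio is at least $cd/n$.

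*Proof.* Use the planted instances of Appendix A with $w_0$ uniform and $\xi=e_J/(8\sqrt n)$, where $J$ is a uniformly random coordinate.

A draw has coordinates $y_i=g_i/\sqrt{w_i^+}$ with $g_i$ standard normal. At least $d/2$ of the weights are at most $2/d$. Since $\mathbb P(\chi_k^2\le k/2)\le e^{-k/16}$, we have $\|y\|^2_{A(w_0)}\ge d/8$ except with probability $e^{-d/32}$.

Also $w_J^+\ge1/(2d)$, so $\langle y,\xi\rangle^2\le dg_J^2/(32n)$. Exposure then requires $g_J^2>4n$. In total, $\xi$ is exposed with probability at most $Ne^{-d/32}+2/N\le1/4$.

The output on $\mathcal Y_0$ has $\hat w_J\le2/d$ with probability at least $1/2$. So with probability at least $1/4$, $\rho(\hat w;\mathcal Y_\xi)\ge d/(128n)$, while $\rho^*(\mathcal Y_\xi)\le5$. ∎

## 7 Conclusion and Future Work

Once argmax calls are counted, optimal exploration is strictly harder than Thompson sampling. With polynomially many training vectors and calls, a factor of order $\sqrt d$ in the exponent is unavoidable in the worst case. The game of Li et al. and of Bian and Tan attains this limit when its challengers are sparse.

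Three questions remain. We have not determined the worst-case ratio inside the window $K/d^3<N<Kd^3$. We do not know whether Theorem 4.4 can be achieved in polynomial time. Our lower bounds concern oracle access to general target sets, and explicitly described families may admit better ratios.

## A Proof of Theorem 4.1

**Planted instances.** For $A(w_0)\succ0$ and $\xi\in\mathcal E$, use the net $U_d$ of Lemma E.2 to define
$$\mathcal Y_0:=2A(w_0)^{1/2}U_d,\qquad\mathcal Y_\xi:=\mathcal Y_0\cup\{\pm\xi\}.$$
The added points come last in the tie-breaking order. These instances have two properties.

- A query that does not expose $\xi$ gets the same answer on both sets, because $\max_{z\in\mathcal Y_0}\langle y,z\rangle\ge\|y\|_{A(w_0)}$.
- We have $\rho^*(\mathcal Y_\xi)\le5$. Indeed, Lemma E.1 gives a design $w_\xi$ with $\|\xi\|_{A(w_\xi)^{-1}}\le1$, and $(4w_0+w_\xi)/5$ has value at most $5$.

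**The bound.** Let $\mu$ be $2dN$-hidden behind $w_0$. Run the algorithm on $\mathcal Y_0$, call its output $w$, and draw $\xi\sim\mu$ independently. Given this run, some query exposes $\xi$ with probability at most $1/(2d)$. If none does, the run on $\mathcal Y_\xi$ with the same random seed also outputs $w$. By (1),
$$\mathbb E\,\rho(\hat w;\mathcal Y_\xi)\ge\tfrac12\Big(\mathbb E\|\xi\|^2_{A(w^+)^{-1}}-2d\cdot\tfrac1{2d}\Big).$$
Taking the supremum over $(w_0,\mu)$ gives $10R(\mathcal X,N)\ge H(\mathcal X,2dN)-1$. The theorem follows because $R(\mathcal X,N)\ge1$. ∎

## B Proof of Theorem 4.2

We choose $C_0$ large, and then $C_1\ge129$ large in terms of $C_0$.

Suppose first that $d/n\le C_1$, so that $\Phi\le C_1$. Take the standard basis, $w_0=\delta_{e_1}^+$, and the constant $\xi=e_1/\sqrt2$. No query exposes $\xi$, and its variance is at least $1/2$ under every design. This proves the claim.

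Now assume $d/n>C_1$. The training set consists of $\sqrt d\,e_1,\dots,\sqrt d\,e_d$ and *atoms* $x_{r,i}$ of norm $\sqrt d$, indexed by $r\le k$ and $i\le m$. Let $w_0$ be uniform on the first $d$ vectors, so that $A(w_0)=I$. With independent uniform signs $\epsilon_r$ and indices $I_r\in\{1,\dots,m\}$, define
$$\zeta:=\frac1k\sum_{r=1}^k\epsilon_rx_{r,I_r}\in\mathcal E,\qquad S:=\frac1{km}\sum_{r,i}x_{r,i}x_{r,i}^\top.$$

**Lemma B.1.** Suppose $S\preceq C_2I$. For every design $w$, with probability at least $1/24$, $\|\zeta\|^2_{A(w)^{-1}}\ge d/(96C_2k)$.

*Proof.* Averaging over the signs gives $\mathbb E|\zeta|^2=d/k$ and $\mathbb E|\zeta|^4\le3(d/k)^2$. By the Paley–Zygmund inequality, $|\zeta|^2\ge d/(2k)$ with probability at least $1/12$.

Since $\operatorname{tr}A(w)=d$, we have $\mathbb E\|\zeta\|^2_{A(w)}=\operatorname{tr}(A(w)S)/k\le C_2d/k$. So $\|\zeta\|^2_{A(w)}>24C_2d/k$ with probability at most $1/24$. The claim follows from $\|\zeta\|^2_{A(w)^{-1}}\ge|\zeta|^4/\|\zeta\|^2_{A(w)}$. ∎

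It remains to choose the atoms so that a suitable multiple of $\zeta$ is hidden.

### B.1 The case $N>K/d^3$

Set
$$\ell:=\log(eK/n),\qquad k:=\big\lceil C_0\max\{n,\sqrt{dn/\ell}\}\big\rceil,\qquad m:=\lfloor K/(2k)\rfloor,\qquad\xi:=\zeta.$$
Then $d/k\ge\Phi/(2C_0)$ and $k\le2C_0\sqrt{Kn}$. Since $K/n>C_1$, a large $C_1$ ensures
$$m\ge\frac{\sqrt{K/n}}{8C_0}\ge3,\qquad\log m\ge\frac\ell4,\qquad\frac K4\le km\le\frac K2.$$

If $K<2d$, take the atoms to be distinct vectors among the $\sqrt d\,e_i$, so that $S\preceq4I$. Otherwise draw them independently and uniformly from $\{\pm1\}^d$. In both cases $|\mathcal X|\le K$.

Let $\Lambda(y):=\log\mathbb E_\xi e^{4n\langle y,\xi\rangle}$. It suffices to show that
$$\Lambda(2u)\le n\quad\text{for all }u\in U_d.\tag{2}$$
Indeed, $\Lambda$ is convex, so (2) and Lemma E.2 give $\Lambda\le n$ on the unit ball. Any query then exposes $\xi$ with probability at most $2e^{-3n}\le1/(2dN)$.

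Fix $u$, and write $b:=8n/k\le1$ and $a_{r,i}:=\langle u,x_{r,i}\rangle$. By subadditivity of $\log(1+\cdot)$,
$$\Lambda(2u)=\sum_r\log\Big(\frac1m\sum_i\cosh(ba_{r,i})\Big)\le\sum_{r,i}f(a_{r,i}),\qquad f(a):=\log\Big(1+\frac{\cosh(ba)-1}m\Big).$$
We use two bounds on $f$, the second in the spirit of Kearns and Saul [1998]:
$$f(a)\le\frac{b^2a^2e^{|ba|}}{2m},\qquad f(a)\le\frac{2b^2a^2}{\log m}.\tag{3}$$
The first follows from $\cosh t-1\le t^2e^{|t|}/2$. It implies the second when $|ba|\le\frac12\log m$. For larger $|ba|$, the second follows from $f(a)\le|ba|$.

Put $\beta:=4d/n$. For $C_0\ge128$, the second bound in (3) gives
$$\beta f(a)\le\frac{2048\,dn}{k^2\ell}\,a^2\le\frac{a^2}8.$$

For basis atoms, $\sum a_{r,i}^2\le d$. Hence $\Lambda(2u)\le d/(8\beta)\le n$, which proves (2).

For random atoms, $\mathbb P(|a_{r,i}|>t)\le2e^{-t^2/2}$ by Hoeffding's inequality. Using $e^v\le1+ve^v$ and the first bound in (3),
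$$\mathbb Ee^{\beta f(a_{r,i})}\le1+\frac{\beta b^2}{2m}\,\mathbb E\big[a_{r,i}^2e^{|a_{r,i}|+a_{r,i}^2/8}\big]\le1+\frac{C_3\beta b^2}m.$$
By independence, for $C_0\ge256C_3$,
$$\mathbb Ee^{\beta\Lambda(2u)}\le e^{C_3k\beta b^2}=e^{256C_3dn/k}\le e^d.$$
Markov's inequality gives $\mathbb P(\Lambda(2u)>n)\le e^{-3d}$. Thus (2) fails with probability at most $5^de^{-3d}<1/2$. By Lemma E.3, some choice of atoms satisfies both (2) and $S\preceq C_2I$. Lemma B.1 completes this case.

### B.2 The case $N\le K/d^3$

Take $k=1$ and $m=128d^2N$ independent uniform sign vectors as atoms. Since $d\ge129$, we have $d+m\le K$. Set $\tau^2:=8\log(2m/d)\le16n$ and $\xi:=\zeta/(\tau+1)$.

Let $\psi(a):=(|a|-\tau)_+^2$, which is convex. For $u\in U_d$, the variable $a=\langle2u,x_{1,i}\rangle$ satisfies $\mathbb P(|a|>t)\le2e^{-t^2/8}$. Therefore
$$\mathbb Ee^{\psi(a)/16}=1+\int_0^\infty\frac s8e^{s^2/16}\,\mathbb P(|a|>\tau+s)\,ds\le1+2e^{-\tau^2/8}=1+\frac dm.$$
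It follows that $\sum_i\psi(\langle2u,x_{1,i}\rangle)>64d$ with probability at most $e^{-3d}$.

By a union bound, convexity and Lemma E.3, some choice of atoms has $S\preceq C_2I$ and
$$\sum_i\psi(\langle y,x_{1,i}\rangle)\le64d\quad\text{for all }|y|\le1.$$
For a unit query $y$, at most $64d$ atoms can then satisfy $|\langle y,x_{1,i}\rangle|>\tau+1$. So $\xi$ is exposed with probability at most $64d/m=1/(2dN)$. Lemma B.1 and $(\tau+1)^2\le25n$ finish the proof. ∎

## C Proof of Theorem 4.4

Write $H=H(\mathcal X,M)$. For each design $w_0$ of the form $\lambda^+$, we construct a list $L(w_0)$ and a companion design $w'$.

Let $F\ni0$ be a maximal $\frac12$-separated subset of $\mathcal E$ in the norm $\|\cdot\|_{A(w_0)^{-1}}$. By (1) and a volume comparison, $|F|\le(1+4\sqrt{2d})^d\le(7d)^d$.

The laws on $F$ that are $M$-hidden behind $w_0$ form a nonempty polytope $\mathcal M$. The map $(w,\mu)\mapsto\mathbb E_\mu\|\xi\|^2_{A(w^+)^{-1}}$ is continuous, convex in $w$ and linear in $\mu$. For each $\mu\in\mathcal M$, its minimum over $w$ is at most $2H$ by (1). The minimax theorem therefore gives a design $w'$ with
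$$\mathbb E_\mu\|\xi\|^2_{A(w')^{-1}}\le2H\quad\text{for all }\mu\in\mathcal M.$$

Let $D:=\{\xi\in F:\|\xi\|^2_{A(w')^{-1}}>2H\}$. The uniform law on a nonempty subset of $D$ cannot lie in $\mathcal M$. Hence some query exposes more than a $1/M$ fraction of that subset. Choosing such queries greedily produces a list $L(w_0)$ of size at most $Md\log(7d)+1$ that exposes every point of $D$. If $D$ is empty, use any single direction.

Run LDSC with this list rule, which respects the stated number of calls. Let $w_0=\hat w$ be its output, and return $\tilde w:=(w_0+w')/2$.

For $z\in\mathcal Y$, put $\xi:=z/\sqrt{24\rho^*}\in\mathcal E$, and choose $\xi'\in F$ within distance $\frac12$ of $\xi$. By Lemma 5.1, $|\langle y,\xi\rangle|\le\frac12\|y\|_{A(w_0)}$ for every listed $y$. So no listed query exposes $\xi'$, and $\xi'\notin D$. Consequently
$$\|\xi\|^2_{A(\tilde w)^{-1}}\le4\|\xi'\|^2_{A(w')^{-1}}+4\|\xi-\xi'\|^2_{A(w_0)^{-1}}\le8H+1.$$
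Multiplying by $24\rho^*$ proves the theorem. ∎

## D Proofs of Theorems 4.6 and 4.7

**Theorem 4.6(a).** Two calls to $\mathcal Z$ evaluate $h$ for $\mathcal Y=\mathcal Z-\mathcal Z$, so we can compute a design $\hat w$ of ratio $R$. Measure each $x$ exactly $\lceil T\hat w_x/2\rceil$ times, which uses at most $T$ measurements. Return the best arm for the least-squares estimate $\hat\theta$.

The Gram matrix satisfies $V\succeq TA(\hat w)/2$. An $\varepsilon$-error implies
$$\varepsilon\le\langle z^*-\hat z,\theta-\hat\theta\rangle\le\sqrt{2R\rho^*/T}\,\|\hat\theta-\theta\|_V.$$
The bound follows from $\|\hat\theta-\theta\|_V^2\sim\chi^2_d$ and $\mathbb P(\chi_d^2\ge s)\le2^{d/2}e^{-s/4}$. ∎

**Theorem 4.6(b).** Choose a $2dN$-hidden law $\mu$ with $\inf_w\mathbb E_\mu\|\xi\|^2_{A(w)^{-1}}\ge H-1$. Let $\mathbb P_\theta$ be the law of the policy's run with $\mathcal Z=\mathcal Y_0$ and parameter $\theta$. Let $w$ be its mean allocation under $\mathbb P_0$, and set $A:=A(w^+)$. Let $G_\xi$ be the event that no query exposes $\xi$.

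Since $\mathbb E_\mu\mathbb P_0(G_\xi^c)\le1/(2d)$, the points with $\mathbb P_0(G_\xi)<1/2$ have $\mu$-mass at most $1/d$. By (1), they contribute at most $2$ to $\mathbb E_\mu\|\xi\|^2_{A^{-1}}$. So some $\xi$ satisfies
$$\mathbb P_0(G_\xi)\ge\tfrac12,\qquad\|\xi\|^2_{A^{-1}}\ge H-3\ge H/2.$$

Set $\theta:=\pm\varepsilon A^{-1}\xi/\|\xi\|^2_{A^{-1}}$. Choose the sign so that $E:=G_\xi\cap\{\langle\hat z,\theta\rangle\le0\}$ has $\mathbb P_0(E)\ge1/4$. Data processing gives
$$\tfrac14\log\frac1{\mathbb P_\theta(E)}-\log2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\tfrac T2\|\theta\|^2_{A(w)}\le\frac{2T\varepsilon^2}H.$$

On $E$, the run with $\mathcal Z=\mathcal Y_\xi$ is identical. That run makes an $\varepsilon$-error, because one of $\pm\xi$ has reward $\varepsilon$. Its error probability is therefore at least $\frac1{16}e^{-8T\varepsilon^2/H}$. The stated bound follows from $\rho^*(\mathcal Y_\xi-\mathcal Y_\xi)\le20$. ∎

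**Theorem 4.7(a).** Measure every training vector $\lceil\sqrt T\rceil$ times, and let $\tilde\theta$ be the least-squares estimate. With probability tending to one, its best arm is $z^*$. Moreover, $\rho(w;\mathcal Y(\tilde\theta))/\rho(w;\mathcal Y(\theta))\to1$ in probability, uniformly over designs with $A(w)\succ0$, since only the gaps differ.

Run LDSC on $\mathcal Y(\tilde\theta)$, evaluating $h$ as follows. If $h(y)<s$, the oracle returns $z^*$ at both points $\tilde\theta\pm y/s$. If $h(y)>s$, it returns a different arm at one of them. For normalized $y$, (1) gives $h(y)^2\le2d\rho^*$. By the assumed range of $\Gamma$, bisection over $s=2^i$ with $|i|\le2d$ uses $O(\log d)$ calls and finds $\tilde h$ with
$$h\le\tilde h\le\max\{2h,\sqrt{\rho^*}\}.$$
With $\tilde h$ in place of $h$, Lemma 5.1 holds with constant $24$. The resulting ratio is at most $4R$.

Allocate the remaining measurements according to $\hat w$. Lemma E.4 gives $\hat\theta_T\to\theta$ in probability. A Gaussian tail bound for each arm then yields
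$$P_T\le|\mathcal Z|\exp\Big(-\frac{(1-o(1))\,T}{2\rho(\hat w;\mathcal Y(\theta))}\Big)$$
with probability tending to one, which proves the claim. ∎

**Theorem 4.7(b).** Take $\mathcal X$ and $\mu$ from Theorem 4.2, and add an orthogonal unit training vector $e_0$. Let
$$\theta=e_0,\qquad\mathcal Z=\{0\}\cup\{-(e_0+z):z\in\mathcal Y_\xi\}.$$
Then $z^*=0$ and $\mathcal Y(\theta)=e_0+\mathcal Y_\xi$. Hence $1\le\rho^*(\mathcal Y(\theta))\le12$ and $\Gamma\in[1/24,1/2]$.

One call to $\mathcal Y_\xi$ simulates a call to $\mathcal Z$, and the reward laws do not depend on $\xi$. Let $w$ be the realized allocation when $\mathcal Y_0$ replaces $\mathcal Y_\xi$, with the share of $e_0$ reassigned arbitrarily to $\mathcal X$. For $\xi\sim\mu$, with probability at least $\frac1{24}-\frac1{2d}>0.012$, the two runs coincide and $\|\xi\|^2_{A(w^+)^{-1}}\ge c\Phi$. Fix a $\xi$ for which this event has at least that probability.

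The matrix $V_T$ is block diagonal. On the event above, its $\mathcal X$-block is at most $I+TA(w)\preceq2TA(w^+)$ for large $T$. Thus $\sigma^2:=\|e_0+\xi\|^2_{V_T^{-1}}\ge c\Phi/(2T)$.

Considering only the arm $-(e_0+\xi)$ gives
$$P_T\ge\mathbb P\big(\mathcal N(0,1)>1/\sigma+\|\hat\theta_T-\theta\|_{V_T}\big).$$
By Lemma E.4, $\|\hat\theta_T-\theta\|^2_{V_T}=O(\log T)$ with probability at least $1-1/T$. So for large $T$, with probability at least $1/100$,
$$-\tfrac1T\log P_T\le\frac{1+o(1)}{c\Phi}\le\frac{25\,\Gamma}{c\Phi}.\qquad∎$$

## E Useful Lemmas

**Lemma E.1.**

(i) [Kiefer and Wolfowitz, 1960] Some design $w^G$ satisfies $\max_{x\in\mathcal X}\|x\|^2_{A(w^G)^{-1}}=d$.

(ii) [Elfving, 1952] A vector $\xi$ lies in $\mathcal E$ if and only if $\|\xi\|_{A(w)^{-1}}\le1$ for some design $w$.

**Lemma E.2.** There is a symmetric set $U_b\subset\mathbb R^b$ of at most $5^b$ unit vectors such that $\max_{u\in U_b}\langle u,v\rangle\ge|v|/2$ for all $v$. Equivalently, $\mathrm{conv}(2U_b)$ contains the unit ball.

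*Proof.* For $b=1$, take $\{\pm1\}$. Otherwise, a maximal $1$-separated subset of the sphere has at most $3^b$ points. It comes within distance $1$ of every unit vector, which gives inner product at least $1/2$. Add the negatives of its points. ∎

**Lemma E.3** (from Theorem 4.4.5 in Vershynin [2018]). There is a universal $C_2\ge4$ such that $q\ge d/4$ independent uniform vectors $x_i\in\{\pm1\}^d$ satisfy $\frac1q\sum_ix_ix_i^\top\preceq C_2I$ with probability at least $1/2$.

**Lemma E.4** (Theorem 2 in Abbasi-Yadkori et al. [2011]). For any policy with $|x_t|\le L$, with probability at least $1-\delta$,
$$\|\hat\theta_T-\theta\|_{V_T}\le|\theta|+\sqrt{d\log\big((1+TL^2)/\delta\big)}.$$
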